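# Tamper-resistant distributed learning: the least influence of Byzantine machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— Byzantine mirror descent ensures that faulty machines barely change the loss of the learned model. We ask how much they can change the model itself. The influence of a protocol is the largest total variation distance between its output laws with and without an attack. Suppose that an α-fraction of m machines is Byzantine, that each machine has T samples, and that the protocol attains the error ε of n pooled honest machines. For L-smooth convex losses with sub-Gaussian gradients, we show that the least influence is $\min\{1,\ \alpha n,\ \alpha\sqrt n+\sqrt{\alpha nk/m}\}$ up to logarithmic factors. Here $k=d$ on the Euclidean ball and $k\approx\min\{d,L/\epsilon\}$ on the probability simplex. When $k\ge m$, listening only to a random committee is optimal, and every protocol that substantially beats the rate $\sqrt{\alpha/T}$ admits a statistically undetectable backdoor. For smaller k, a new algorithm improves on the bound given by differential privacy by a polynomial factor.**

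## I. Introduction

Ding, Wei, and Jovanović [1] showed that mirror descent with a median-based filter attains the error $\tilde O(1/\sqrt{mT}+\alpha/\sqrt T)$ in the presence of Byzantine machines. On the probability simplex their bound is nearly free of the dimension. The filter retains faulty machines whose messages look plausible, because such machines cannot raise the loss by much.

In high dimension, however, many different models have nearly optimal loss. The retained machines may still decide which one is returned, and thereby fix its prediction on an input of their choice. Can a protocol keep the rate of [1] while making its output nearly independent of what the Byzantine machines do? We answer this question by determining the trade-off between accuracy and influence.

### A. System model

The goal is to minimize $F(w)=\mathbb E_{z\sim\mathcal D}[f(w;z)]$ over $\mathcal W\subset\mathbb R^d$, $d\ge2$. Let $w^\star$ be a minimizer. Each of $m$ machines receives a stream of $T$ independent samples and communicates with a master, which outputs $\hat w\in\mathcal W$.

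At most $b=\alpha m$ machines are Byzantine, where $b\ge1$ is a known integer and $\alpha<1/2$. Their identities are fixed before the protocol starts. They know $\mathcal D$ and everything that has happened so far, including the current honest messages. They do not know future samples or coins. A run without Byzantine machines is called *clean*.

We write the target error as

$$\epsilon=V/\sqrt{nT},\qquad 1\le n\le m,\tag{1}$$

where $V$ is the scale of the gradient noise in the dual norm. The rate of [1] corresponds to $n\approx\min\{m,\alpha^{-2}\}$. The slower rate $\sqrt{\alpha/T}$ of median-of-means methods [3] corresponds to $n\approx1/\alpha$.

### B. Related work

Analyses of Byzantine optimization, including recent ones, bound the loss, the gradient norm, or the distance to a minimizer [1]–[5]. Backdoors in federated learning have been demonstrated experimentally [6]. The closest general attack that we know is that of [7]. It raises the probability of an event from $p$ to about $p^{1-\alpha}$, which gives influence of order $\alpha$. The undetectable backdoors of [8] require control of the trainer.

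Two defenses are standard. Subsampling [9] gives influence $O(\alpha n)$. Differential privacy also limits poisoning [10]: on the ball, the optimal user-level rates [11], combined with group privacy, give influence $\tilde O(\alpha\sqrt{nd})$.

For Gaussian mean estimation, $\alpha+\sqrt{\alpha d/m}$ is known as the least Euclidean displacement of a rate-optimal estimator under corruption [12]. That result does not concern output laws, and it has no counterpart of our term $\alpha n$.

Our proofs borrow several ideas. The first attack uses the correlation argument behind tracing and memorization bounds [13], [14], and the second uses the contamination argument of [15]. The algorithm combines resilience [16], tree aggregation of gradient differences [17], [18], and private Frank–Wolfe steps [19], [20].

### C. Our contributions

We prove that the least influence is, up to logarithmic factors in the error and in the influence,

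$$\rho^\star=\min\Big\{1,\ \ \alpha n,\ \ \alpha\sqrt n+\sqrt{\alpha nk/m}\Big\}.\tag{2}$$

The lower bound holds for all protocols, even when machines send their raw samples. It exceeds the order $\alpha$ of [7] by a factor of up to $n$.

On the ball, the last entry of (2) is smaller than the privacy bound by a factor of order $\sqrt{\min\{b,d\}}$. For example, take $\alpha=m^{-1/4}$, $n=m^{3/8}$, and $d=m^{3/4}$. Both standard bounds are then vacuous, while $\rho^\star\to0$.

The algorithm that attains the last entry evaluates two gradients per sample and uses an exhaustive search. We do not claim that it is computationally efficient.

### D. Organization of the paper

Section II gives the definitions and tools. Sections III and IV present and analyze the algorithm. Section V proves the lower bound, Section VI works out the rate on the simplex, and Section VII concludes.

## II. Preliminaries

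Let $\mathbb B_p$ be the unit $\ell_p$ ball. The letters $c$ and $C$ denote positive absolute constants. The set $\mathcal W$ is either $\mathbb B_2$ with $\|\cdot\|=\|\cdot\|_2$, or the probability simplex with $\|\cdot\|=\|\cdot\|_1$. Both have diameter 2.

*Definition 1:* A random vector $X$ is $s$-sub-Gaussian if $\mathbb Ee^{\langle u,X\rangle}\le e^{s^2\|u\|_2^2/2}$ for all $u$.

*Assumption 1:* The function $F$ is convex and $L$-smooth with respect to $\|\cdot\|$. For all $w,w'\in\mathcal W$, the noise $\zeta(w)=\nabla f(w;z)-\nabla F(w)$ is $\sigma$-sub-Gaussian, and $\zeta(w)-\zeta(w')$ is $\sigma\|w-w'\|$-sub-Gaussian.

Similar conditions appear in [3]. With $\epsilon$ as in (1) and $K=\max\{1,\lceil L/\epsilon\rceil\}$, we set

$$(V,k)=\begin{cases}(\sigma\sqrt d,\ d)&\text{on the ball,}\\ (\sigma,\ \min\{d,K\})&\text{on the simplex.}\end{cases}$$

In both cases the dual norm satisfies $\|x\|_*\le(V/\sigma)\|x\|_\infty$. Throughout, $0<\delta\le1/10$ and $\Lambda=\log(2mdT/\delta)$.

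*Definition 2:* Consider all instances that satisfy Assumption 1.

1. A protocol is *$(\epsilon,\delta)$-accurate* if, on each instance, a clean run gives $F(\hat w)-F(w^\star)\le\epsilon$ with probability at least $1-\delta$.
2. Its *influence* is the supremum, over instances and attacks, of the total variation (TV) distance between the laws of $\hat w$ in the attacked run and in the clean run.

Influence $\rho$ means that no attack changes the probability of any property of the model by more than $\rho$. In particular, accuracy persists under attack with probability at least $1-\delta-\rho$.

Sub-Gaussian parameters add under arbitrary sums, by Hölder's inequality. Their squares add when each summand is conditionally sub-Gaussian given the preceding ones. We also use the following facts.

*Lemma 1:* Let $X\in\mathbb R^j$ be $s$-sub-Gaussian and let $y>0$.

1. $P(\|X\|_\infty>s\sqrt{2y})\le2je^{-y}$ and $P(\|X\|_2>2s\sqrt y)\le2^{j/2}e^{-y}$.
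2. If $j=1$ and $P(A)\le p\le1/2$, then $\mathbb E[X\mathbf 1_A]\le sp\sqrt{2\log(1/p)}$.

*Proof:* The first bound is Chernoff's. For the second, take an independent standard Gaussian $g$ and note that $\mathbb Ee^{\|X\|_2^2/(4s^2)}=\mathbb Ee^{\langle g,X\rangle/(\sqrt2s)}\le\mathbb Ee^{\|g\|_2^2/4}=2^{j/2}$. For the last, Jensen's inequality gives $\mathbb E[X\mid A]\le s\sqrt{2\log(1/P(A))}$, and $p\sqrt{\log(1/p)}$ increases on $(0,1/2]$. ∎

*Lemma 2:*

1. [21] Let $\mathcal C$ be a uniform $b$-subset of $[m]$ and let $a\in\mathbb R^m$ have mean $\bar a$. Then $b^{-1/2}\sum_{i\in\mathcal C}(a_i-\bar a)$ is $\|a\|_\infty$-sub-Gaussian and has variance at most $\|a\|_2^2/m$.
2. [22] A $j\times l$ standard Gaussian matrix has squared operator norm at most $3(j+l+2y)$ with probability at least $1-e^{-y}$.

## III. Tamper-resistant Frank–Wolfe

The filter of [1] tests the gradient sum of each machine separately. Thus $b$ machines can push in a common direction and have $b$ times the effect of one. We test sums over groups of machines instead.

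*Definition 3:* A family $B^1,\dots,B^m\in\mathbb R^d$ with mean $\bar B$ is *$r$-balanced* if

$$\sum_{i\in S}(B^i-\bar B)\in r\big(b\,\mathbb B_2+\sqrt b\,\mathbb B_\infty\big)\quad\text{for all }S\subset[m]\text{ with }|S|=2b.$$

This test confines an attack to two components. The first grows like $b$, but its Euclidean length does not depend on $d$, so a little Gaussian noise hides it. The second may affect every coordinate, but it grows only like $\sqrt b$. We hide it either with the same noise or by sampling a vertex of the simplex.

Assume $K\le T$. The algorithm has $K$ stages, each using $\tau=\lfloor T/K\rfloor$ fresh samples per machine. A *dyadic interval* is a set $\{(j-1)2^l+1,\dots,j2^l\}\subseteq[K]$. There are at most $2K$ of them, on at most $2\Lambda$ levels $l$. Let $\mathcal P_t$ be the partition of $[t]$ into dyadic intervals given by the binary expansion of $t$. Set

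$$\nu=5\sigma/\sqrt\tau,\qquad s=\nu\sqrt{K/n},\qquad r_I=6\nu\sqrt{|I|\Lambda}.$$

---

**Algorithm 1** Tamper-resistant Frank–Wolfe

**Input:** a point $w_0=w_1\in\mathcal W$.

**For** $t=1,\dots,K$:

1. Broadcast $w_t$. Machine $i$ returns $y_t^i$, the average of $t\nabla f(w_t;z)-(t-1)\nabla f(w_{t-1};z)$ over $\tau$ fresh samples.
2. For each dyadic interval $I$ ending at $t$, form $B_I^i=\sum_{j\in I}y_j^i$. Change as few of these $m$ vectors as possible to obtain an $r_I$-balanced family, and let $\hat B_I$ be its mean. Draw a fresh standard Gaussian $Z_I\in\mathbb R^d$.
3. Set $\xi_t=\sum_{I\in\mathcal P_t}(\hat B_I+sZ_I)$.
4. If $k=d$, take $v_t\in\operatorname{argmin}_{v\in\mathcal W}\langle\xi_t,v\rangle$. Otherwise $\mathcal W$ is the simplex, and $v_t$ is its $j$th vertex with probability proportional to $e^{-\xi_t(j)/s}$.
5. Set $w_{t+1}=w_t+\frac2{t+1}(v_t-w_t)$.

**Output:** $\hat w=w_{K+1}$.

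---

Step 2 is feasible because a constant family is balanced. Ties are broken by a fixed measurable rule.

## IV. Convergence and influence analysis

Let $\tilde B_I^i$ be the sum that machine $i$ would report, at the points actually broadcast, if it were honest. Let $\bar B_I$ be the mean of these $m$ vectors. The *ideal run* uses $\bar B_I$ in place of $\hat B_I$, so its output law does not depend on the attack.

### A. A concentration event

*Proposition 3:* Under any attack, with probability at least $1-\delta/m$, the family $(\tilde B_I^i)_i$ is $r_I$-balanced for every $I$.

*Proof:* See Appendix A. ∎

On this event, a clean run changes no vector in Step 2 and coincides with the ideal run.

### B. Key upper bounds

*Lemma 4:* If $\alpha\le1/4$ and $(\tilde B_I^i)_i$ is $r_I$-balanced, then

$$\hat B_I-\bar B_I\in4r_I\big(\alpha\,\mathbb B_2+\sqrt{\alpha/m}\,\mathbb B_\infty\big).$$

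*Proof:* See Appendix B. ∎

*Lemma 5:* The ideal run has error at most $150\Lambda\epsilon$ with probability at least $1-2\delta/3$. This holds for any number $m'\ge n$ of participating machines.

*Proof:* See Appendix C. ∎

### C. Error and influence bound

*Theorem 6:* If $K\le T$, there is a $(150\Lambda\epsilon,\delta)$-accurate protocol with influence at most $18\Lambda\rho^\star$.

*Proof:* We give two protocols and use the better one.

The first draws a uniform committee of $\lceil n\rceil$ machines, ignores the others, and runs Algorithm 1 with plain means in Step 2. It is accurate by Lemma 5. The committee contains a Byzantine machine with probability at most $\alpha\lceil n\rceil\le2\alpha n$, and this bounds the influence.

The second is Algorithm 1. It is accurate by Proposition 3 and Lemma 5, since $m\ge3$. To bound its influence we may assume $\alpha\le1/4$, because otherwise $18\Lambda\rho^\star>1$.

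Fix an attack. Modify the attacked run by setting $\hat B_I=\bar B_I$ whenever $(\tilde B_I^i)_i$ is not $r_I$-balanced. This changes its law by at most $\delta/m$ in TV. By Lemma 4, the modified run always has $\hat B_I-\bar B_I=p_I+q_I$, where

$$\begin{aligned}&\|p_I\|_2\le4r_I\big(\alpha+\sqrt{\alpha d/m}\big),\quad q_I=0&&\text{if }k=d,\\&\|p_I\|_2\le4r_I\alpha,\quad\|q_I\|_\infty\le4r_I\sqrt{\alpha/m}&&\text{if }k=K<d.\end{aligned}$$

Record, in chronological order, the samples, the adversary's coins and messages, the vectors $Y_I=\bar B_I+p_I+sZ_I$, and the points $v_t$. The vectors $p_I$ and $q_I$ are functions of the record preceding $Y_I$. Everything the adversary sees is also a function of the record so far. Call the law of the record $\mathsf P$.

Define a second law $\mathsf Q$ by changing only two kinds of conditional distributions:

- $Y_I$ has mean $\bar B_I$ instead of $\bar B_I+p_I$.
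- Step 4 uses $\sum_{I\in\mathcal P_t}Y_I$ instead of $\sum_{I\in\mathcal P_t}(Y_I+q_I)$.

Under $\mathsf Q$, the output has the law of the ideal run.

The first change costs $\|p_I\|_2^2/(2s^2)$ in Kullback–Leibler divergence. By Hoeffding's lemma, the second costs at most $\|\sum_{I\in\mathcal P_t}q_I\|_\infty^2/(2s^2)$. Counting levels and applying Cauchy–Schwarz shows that both $\sum_Ir_I^2$ and $(\sum_{I\in\mathcal P_t}r_I)^2$ are at most $72\Lambda^2K\nu^2=72\Lambda^2ns^2$. In either case the chain rule gives

$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le576\Lambda^2n\big(\alpha+\sqrt{\alpha k/m}\big)^2.$$

The clean run is within $\delta/m$ of the ideal run. By Pinsker's inequality, the influence is therefore at most

$$17\Lambda\big(\alpha\sqrt n+\sqrt{\alpha nk/m}\big)+2\delta/m.$$

Since $2\delta/m\le\alpha$, the claim follows. ∎

## V. Lower bound

Fix any $(\epsilon,\delta)$-accurate protocol, and let $\rho$ be its influence. In both attacks below, the Byzantine machines follow the protocol on forged samples.

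### A. Hard instances

On the ball, set $k_0=d$ and $x(w)=w$. On the simplex, set

$$k_0=\max\Big\{1,\Big\lfloor\min\Big\{\frac d2,\frac L{8\epsilon}\Big\}\Big\rfloor\Big\},\qquad x(w)_j=\sqrt{k_0}\,\big(w(j)-w(k_0+j)\big),\quad j\le k_0.$$

In both cases $k_0\ge k/24$ and $x(\mathcal W)\supseteq\mathbb B_2$. Let $n_0=n/32$. The instance with parameter $g\in\mathbb R^{k_0}$ is

$$f(w;z)=4\epsilon\Big(\operatorname{dist}_2(x(w),\mathbb B_2)^2-\frac{\langle z,x(w)\rangle}{\sqrt{k_0}}\Big),\qquad z=g+\sqrt{n_0T}\,\omega,\tag{3}$$

where $\omega$ is standard Gaussian. Let $\psi$ be the Euclidean projection of $x(\hat w)$ onto $\mathbb B_2$.

*Lemma 7:* Every instance (3) satisfies Assumption 1. If $g$ is standard Gaussian and the run is clean, then

$$\mathbb E\langle\psi,g\rangle\ge\frac{\sqrt{k_0}}8,\qquad P\Big(\langle\psi,g\rangle<\frac{\sqrt{k_0}}8\Big)\le\delta+\frac4{k_0}.$$

*Proof:* See Appendix D. ∎

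### B. Two attacks

Let $N_i=T^{-1/2}\sum_t\omega_t^i$ be the normalized noise sum of machine $i$. In the *planting attack*, a coalition $\mathcal C$ of size $b$ is given a trigger $u\in\mathbb R^{k_0}$. It draws its samples from the honest law conditioned on

$$b^{-1/2}\sum_{i\in\mathcal C}N_i=u.\tag{4}$$

If $u$ is standard Gaussian and unknown to the master, the forged samples have exactly the honest joint law. No test by the master can then detect the attack.

*Proposition 8:* $\ \rho\ge c\min\big\{1,\ \alpha n,\ \sqrt{\alpha nk/m}/\log m\big\}$.

*Proof:* See Appendix E. ∎

In the second attack, the coalition makes two nearby instances look alike.

*Proposition 9:* $\ \rho+e^{-b}\ge c\min\{1,\alpha\sqrt n\}$.

*Proof:* See Appendix F. ∎

### C. Influence bound

*Theorem 10:* Every $(\epsilon,\delta)$-accurate protocol has influence

$$\rho\ge c\min\Big\{1,\ \alpha n,\ \frac{\alpha\sqrt n+\sqrt{\alpha nk/m}}{\log^{3/2}m}\Big\}.$$

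*Proof:* The ratio of $\alpha\sqrt n$ to $\sqrt{\alpha nk/m}$ is $\sqrt{b/k}$. Let $C_0$ be a large constant. If $b/k\le C_0\log m$, Proposition 8 suffices. Otherwise $\alpha\sqrt n$ is the larger term and $e^{-b}\le m^{-C_0}$. Since $\alpha\sqrt n\ge1/m$, the term $e^{-b}$ in Proposition 9 can be absorbed. ∎

Beyond the threshold, the planting attack succeeds about as often as the protocol does.

*Theorem 11:* Let $\kappa=\alpha n\min\{1,k/m\}$. For every $(\epsilon,\delta)$-accurate protocol, there are an instance, a coalition, and a threshold $\theta>0$ with the following property. For a standard Gaussian trigger $u$, the event $\langle u,\psi\rangle>\theta$ has probability at most $C/\kappa$ in the clean run, and at least $1-\delta-C/\kappa$ under the planting attack.

*Proof:* See Appendix G. ∎

Since $\psi$ is a positive multiple of $x(\hat w)$, the coalition dictates the sign of the linear prediction $\langle u,x(\hat w)\rangle$ on most inputs $u$. Planting $-u$ gives the opposite sign.

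*Remark 1:* These bounds also apply to the bounded noise of [1]. Condition each coordinate of $\omega$ to have magnitude at most $C\sqrt\Lambda$. This preserves $F$ and bounds the dual norm of the noise by $O(V\sqrt\Lambda)$. It changes the joint law of all samples by at most $(mdT)^{-C'}$, where $C'$ grows with $C$. For $\delta\le1/20$, this loss is absorbed in Theorems 10 and 11.

In the other direction, the committee may run ordinary mini-batch mirror descent, which needs only the assumptions of [1]. Hence, for $k\ge m$, the answer $\rho^\star=\min\{1,\alpha n\}$ holds in that model too, up to logarithmic factors.

## VI. Probability simplex case

We now solve for the error at a fixed level of influence.

*Corollary 12:* Let $\mathcal W$ be the simplex, $\sigma=L=1$, and $T\ge m$. Fix a sufficiently small constant $\rho_0$ and let $\alpha\le\rho_0$. Up to logarithmic factors, the least error of a protocol with influence at most $\rho_0$ is

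$$\frac1{\sqrt{mT}}+\frac\alpha{\sqrt T}+\min\Big\{\sqrt{\frac\alpha T},\ \sqrt{\frac{\alpha d}{mT}},\ \Big(\frac\alpha{mT}\Big)^{1/3}\Big\}.\tag{5}$$

*Proof:* Here $n=1/(\epsilon^2T)$, $K\le T$, and $k\asymp\min\{d,1/\epsilon\}$. A committee of one machine shows that $n=1$ is feasible, and $1/\sqrt{mT}$ is the usual fault-free lower bound.

Between these extremes, Theorems 6 and 10 show that influence $\rho_0$ is attainable, up to logarithmic factors, exactly when one of two conditions holds. The first is $\epsilon^2\gtrsim\alpha/T$. The second is

$$\epsilon^2\gtrsim\frac{\alpha^2}T+\frac{\alpha\min\{d,1/\epsilon\}}{mT}.$$

Solving for $\epsilon$ gives (5). ∎

*Remark 2:* The first two terms of (5) are the rate of [1], and the third is the price of small influence. If $d\ge m$ and $T\ge\alpha m^2$, the third term equals $\sqrt{\alpha/T}$, so the improvement from $\sqrt\alpha$ to $\alpha$ is lost entirely.

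If $d\ge m$ and $\alpha\le m^{-1/2}$, any protocol with the rate of [1] has $\kappa=\tilde\Omega(b)$. By Theorem 11, polylogarithmically many Byzantine machines then suffice to plant a backdoor.

## VII. Conclusion

We determined, up to logarithmic factors, how much control over the learned model an accurate protocol must concede to Byzantine machines. When the effective dimension exceeds the number of machines, no filter improves on a random committee. When it is small enough, testing groups of machines and randomizing the steps does polynomially better. It remains open whether the last entry of (2) can be attained in polynomial time, or under a bound on the dual norm of the noise alone.

## Appendix

### A. Proof of Proposition 3

The noise from one sample at stage $t$ is $\zeta(w_t)+(t-1)(\zeta(w_t)-\zeta(w_{t-1}))$. Since $\|w_t-w_{t-1}\|\le4/t$, it is $5\sigma$-sub-Gaussian given the past. The errors of the honestly computed messages are therefore conditionally independent and $\nu$-sub-Gaussian.

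For $|S|=2b$, write

$$X=\sum_{i\in S}(\tilde B_I^i-\bar B_I)=\sum_{i=1}^m(\mathbf 1_S(i)-2\alpha)\tilde B_I^i.$$

The coefficients sum to zero, so the common conditional means cancel. Their squares sum to at most $2b$. Thus $X$ is $\nu\sqrt{2b|I|}$-sub-Gaussian.

Let $J$ be a set of $\min\{b,d\}$ coordinates. Lemma 1 with $y=4b\Lambda$ gives $\|X_J\|_2\le br_I$, except with probability $2^{b/2}e^{-4b\Lambda}$. There are at most $2Tm^{2b}d^b$ triples $(I,S,J)$, so the total failure probability is at most $\delta/m$.

Now let $J$ index the coordinates of $X$ that are largest in magnitude. Then $X_J\in br_I\mathbb B_2$, and every remaining coordinate has magnitude at most $\sqrt b\,r_I$.

### B. Proof of Lemma 4

The received family differs from the balanced family $(\tilde B_I^i)_i$ in at most $b$ places, so Step 2 changes at most $b$ vectors. Its result $(R^i)_i$ therefore agrees with $(\tilde B_I^i)_i$ outside some set $S$ of size $2b$. Hence $m(\hat B_I-\bar B_I)=\sum_{i\in S}(R^i-\tilde B_I^i)$, which rearranges to

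$$(m-2b)(\hat B_I-\bar B_I)=\sum_{i\in S}(R^i-\hat B_I)-\sum_{i\in S}(\tilde B_I^i-\bar B_I).$$

Both families are $r_I$-balanced and $m-2b\ge m/2$, which proves the claim.

### C. Proof of Lemma 5

The conditional means of the messages telescope to $t\nabla F(w_t)$. Thus $\xi_t-t\nabla F(w_t)$ is sub-Gaussian with squared parameter at most $K\nu^2/m'+2\Lambda s^2\le3\Lambda s^2$. By Lemma 1 with $y=2\Lambda$, with probability at least $1-\delta/3$,

$$\|\xi_t-t\nabla F(w_t)\|_*\le4\Lambda sV/\sigma\quad\text{for all }t.$$

At each stage, $\langle\xi_t,v_t\rangle$ exceeds its minimum over $\mathcal W$ by more than $2\Lambda s$ with probability at most $de^{-2\Lambda}$. These probabilities sum to at most $\delta/3$. Outside the two failure events,

$$t\langle\nabla F(w_t),v_t-w^\star\rangle\le10\Lambda sV/\sigma.$$

Let $\Delta_t=F(w_t)-F(w^\star)$ and $\gamma_t=2/(t+1)$. Smoothness and convexity give

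$$\Delta_{t+1}\le(1-\gamma_t)\Delta_t+\gamma_t\langle\nabla F(w_t),v_t-w^\star\rangle+2L\gamma_t^2.$$

Multiplying by $t(t+1)$ and summing yields $\Delta_{K+1}\le(20\Lambda sV/\sigma+8L)/K$. Finally, $L/K\le\epsilon$, and $\tau\ge T/(2K)$ implies $sV/(\sigma K)\le\sqrt{50}\,\epsilon$.

### D. Proof of Lemma 7

The squared distance to $\mathbb B_2$ is convex and has a 2-Lipschitz gradient. On the ball, or when $k_0=1$, this gradient vanishes on $x(\mathcal W)$. Otherwise $\|x(h)\|_2\le\sqrt{k_0}\|h\|_1$, so $F$ is smooth with constant $8\epsilon k_0\le L$.

The gradient noise does not depend on $w$. Its sub-Gaussian parameter is $4\epsilon\sqrt{n_0T/d}\le\sigma$ on the ball and $4\epsilon\sqrt{2n_0T}=\sigma$ on the simplex.

Put $\chi=\|g\|_2/\sqrt{k_0}$, $\Gamma=\langle\psi,g\rangle/\sqrt{k_0}$, and $D=\|x(\hat w)-\psi\|_2$. Since $x(\mathcal W)\supseteq\mathbb B_2$, we have $F(w^\star)\le-4\epsilon\chi$. Also,

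$$F(\hat w)/(4\epsilon)\ge D^2-\chi D-\Gamma\ge-\chi^2/4-\Gamma.$$

An $\epsilon$-optimal output therefore satisfies

$$\Gamma\ge\chi-\chi^2/4-1/4.\tag{6}$$

Every output satisfies $\Gamma\ge-\chi$. Using $\mathbb E\chi\ge\sqrt{2/\pi}$ and $\mathbb E\chi^2=1$, we obtain $\mathbb E\Gamma\ge(1-2\delta)\sqrt{2/\pi}-1/2\ge1/8$.

The right side of (6) exceeds $1/8$ when $\chi\in[1/2,2]$. By Chebyshev's inequality, $\chi$ lies outside this interval with probability at most $4/k_0$.

### E. Proof of Proposition 8

Draw a standard Gaussian $g$ and perform a clean run. Independently draw a uniform $b$-subset $\mathcal C$, define $u$ by (4), and put $X=\langle\psi,u\rangle$.

*Comparison with an independent trigger.* The vector $u$ is standard Gaussian and independent of $(g,\mathcal C)$. Conditioned on $(g,\mathcal C,u)$, this experiment is the planting attack on instance $g$. Hence the law of $X$ is within TV distance $\rho$ of the law of $X_0=\langle\psi,u'\rangle$, where $u'$ is an independent standard Gaussian. The variable $X_0$ is symmetric and 1-sub-Gaussian.

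*Decomposition of $X$.* Let $U=\sum_iN_i-\sqrt{n_0}\,g$. This Gaussian vector has covariance $(m+n_0)I$ and is uncorrelated with every sample $z_t^i$. It is therefore independent of $\psi$. With $a_i=\langle\psi,N_i\rangle$, we have

$$X=\underbrace{\frac{\sqrt{bn_0}}m\langle\psi,g\rangle}_{M}+\frac{\sqrt b}m\langle\psi,U\rangle+\frac1{\sqrt b}\sum_{i\in\mathcal C}(a_i-\bar a).\tag{7}$$

Set $\mu=\frac18\sqrt{\alpha n_0k_0/m}$. Lemma 7 gives $\mathbb EX=\mathbb EM\ge\mu$, and $\|\psi\|_2\le1$ gives $\mathbb EM^2\le64\mu^2$. The middle term is 1-sub-Gaussian because $b(m+n_0)/m^2\le1$.

Let $h^2=18\log(2m)$. Split $a=a'+a''$, where $a''$ keeps the entries of magnitude greater than $h$. By Lemma 2 and a union bound, with probability at least $1-e^{-y}$, every nonempty $J\subseteq[m]$ satisfies

$$\sum_{i\in J}a_i^2\le\|(N_i)_{i\in J}\|_{\rm op}^2\le3k_0+6y+9|J|\log(2m).$$

When $J$ is the support of $a''$, the last term is at most $\|a''\|_2^2/2$. Thus $\|a''\|_2^2\le6k_0+12y$ on this event, and integration gives $\mathbb E\|a''\|_2^2\le18k_0$.

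The set $\mathcal C$ is independent of $a$, so Lemma 2 applies to $a'$ and $a''$ separately. We obtain $X=M+X_1+X_2$, where $X_1$ is $(1+h)$-sub-Gaussian and $\mathbb EX_2^2\le18k_0/m$.

*Conclusion.* Suppose that $\rho\le p:=c_1\min\{1,\alpha n,\mu/\log m\}$ for a small constant $c_1$. Let $\lambda=\sqrt{2\log(1/p)}$ and $A=\{X>\lambda\}$. Comparison with $X_0$ shows that $P(A)\le2p$, and that $X$ clipped to $[-\lambda,\lambda]$ has mean at most $2\lambda p$. Lemma 1 and Cauchy–Schwarz give

$$\mu\le2\lambda p+\mathbb E[X\mathbf 1_A]\le2(2+h)\lambda p+8\mu\sqrt{2p}+6\sqrt{pk_0/m}.$$

The last two terms are at most $C\sqrt{c_1}\,\mu$, because $p\le c_1$ and $p\le c_1\alpha n$. Since $\alpha n\ge1/m$ and $\mu\ge1/(46m)$, we have $\lambda^2\le C\log(1/c_1)\log m$. The first term is then at most $Cc_1\sqrt{\log(1/c_1)}\,\mu$.

For small $c_1$ the right side is less than $\mu$, a contradiction. Hence $\rho>p$, and $k_0\ge k/24$ completes the proof.

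### F. Proof of Proposition 9

Let $P_g$ be the law of one machine's $T$ samples, and let $Q_g$ be the clean output law. Suppose that $\|g-g'\|_2\le\eta:=\alpha\sqrt{n_0}/4$. Pinsker's inequality gives $\beta:=\mathrm{TV}(P_g,P_{g'})\le\alpha/8$.

Let every machine draw its data independently from the density $\max\{P_g,P_{g'}\}/(1+\beta)$. This situation arises from either instance by corrupting each machine independently with probability $\beta/(1+\beta)$. More than $b$ machines are corrupted with probability at most $\binom mb\beta^b\le(e/8)^b\le e^{-b}$. Therefore

$$\mathrm{TV}(Q_g,Q_{g'})\le2(\rho+e^{-b}).\tag{8}$$

Now let $g$ be standard Gaussian and the run clean. Let $J$ be uniform on $[k_0]$ and put $Y=\sqrt{k_0}\,\psi_J$. Then $\mathbb EY^2\le1$, and Lemma 7 gives $\mathbb E[Yg_J]\ge1/8$. For $H=512$, Hölder's inequality gives

$$\mathbb E\big[|Yg_J|\mathbf 1_{\{|Y|>H\}}\big]\le3^{1/4}H^{-1/2}\le1/16.$$

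Clipping $Y$ and fixing the best value of $J$, we find a coordinate $j$ and a function $\phi$ of the output with $|\phi|\le H$ and $\mathbb E[\phi g_j]\ge1/16$.

Let $g^\circ$ be $g$ with its $j$th coordinate set to zero. It is independent of $g_j$, and it can be reached from $g$ in at most $|g_j|/\eta+1$ steps of length at most $\eta$. By (8),

$$\frac1{16}\le\mathbb E\big[g_j(\mathbb E_{Q_g}\phi-\mathbb E_{Q_{g^\circ}}\phi)\big]\le4H(\rho+e^{-b})\Big(\frac1\eta+1\Big).$$

Since $\eta\asymp\alpha\sqrt n$, the claim follows.

### G. Proof of Theorem 11

Use the experiment of Appendix E and take $\theta=\mu/2$. Lemma 2 gives $\mathbb E\|a\|_2^2\le3(m+k_0+2)$, so (7) implies $\mathbb E(X-M)^2\le C(1+k_0/m)$. By Lemma 7 and Chebyshev's inequality,

$$P(X\le\theta)\le\delta+\frac4{k_0}+\frac{C(1+k_0/m)}{\mu^2}\le\delta+\frac C\kappa,$$

where we used $\kappa\le k\le24k_0$. Some fixed pair $(g,\mathcal C)$ satisfies the same bound, with $u$ still standard Gaussian. In a clean run on that instance, the trigger is independent of $\psi$. Hence $P(\langle u,\psi\rangle>\theta)\le4/\mu^2\le C/\kappa$.

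## References

[1] D. Ding, X. Wei, and M. R. Jovanović, "Distributed robust statistical learning: Byzantine mirror descent," in *IEEE CDC*, 2019.

[2] D. Alistarh, Z. Allen-Zhu, and J. Li, "Byzantine stochastic gradient descent," in *NeurIPS*, 2018.

[3] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

[4] S. P. Karimireddy, L. He, and M. Jaggi, "Learning from history for Byzantine robust optimization," in *ICML*, 2021.

[5] B. Ruan, X. Wang, and Y.-F. Liu, "Byzantine-robust distributed SGD: A unified analysis and tight error bounds," arXiv:2604.10179, 2026.

[6] E. Bagdasaryan, A. Veit, Y. Hua, D. Estrin, and V. Shmatikov, "How to backdoor federated learning," in *AISTATS*, 2020.

[7] S. Mahloujifar, M. Mahmoody, and A. Mohammed, "Universal multi-party poisoning attacks," in *ICML*, 2019.

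[8] S. Goldwasser, M. P. Kim, V. Vaikuntanathan, and O. Zamir, "Planting undetectable backdoors in machine learning models," in *FOCS*, 2022.

[9] J. Jia, X. Cao, and N. Z. Gong, "Intrinsic certified robustness of bagging against data poisoning attacks," in *AAAI*, 2021.

[10] Y. Ma, X. Zhu, and J. Hsu, "Data poisoning against differentially-private learners: Attacks and defenses," in *IJCAI*, 2019.

[11] D. Liu and H. Asi, "User-level differentially private stochastic convex optimization: Efficient algorithms with optimal rates," in *AISTATS*, 2024.

[12] V. Iverson, G. Kamath, A. Mouzakis, and A. Smith, "Robust statistical estimators with bounded empirical sensitivity," preprint, 2026 (cited from memory; not used in the proofs).

[13] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, "Robust traceability from trace amounts," in *FOCS*, 2015.

[14] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy, "Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing," in *ICML*, 2024.

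[15] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.

[16] J. Steinhardt, M. Charikar, and G. Valiant, "Resilience: A criterion for learning in the presence of arbitrary outliers," in *ITCS*, 2018.

[17] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," in *STOC*, 2010.

[18] Q. Zhang, H. Tran, and A. Cutkosky, "Differentially private online-to-batch for smooth losses," in *NeurIPS*, 2022.

[19] K. Talwar, A. Thakurta, and L. Zhang, "Nearly optimal private LASSO," in *NeurIPS*, 2015.

[20] H. Asi, V. Feldman, T. Koren, and K. Talwar, "Private stochastic convex optimization: Optimal rates in ℓ1 geometry," in *ICML*, 2021.

[21] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[22] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
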